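\documentclass[12pt]{article}
\usepackage{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\X}{\mathcal{X}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\hB}{\widehat{\mathcal{B}}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\hw}{\widehat{\mathbf{w}}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\calW}{\mathcal{W}}
\newcommand{\btheta}{\boldsymbol{\theta}}
\newcommand{\htheta}{\widehat{\boldsymbol{\theta}}}
\newcommand{\ttheta}{\widetilde{\boldsymbol{\theta}}}
\newcommand{\bbeta}{\boldsymbol{\beta}}
\newcommand{\bepsilon}{\boldsymbol{\epsilon}}
\newcommand{\tp}{^{\mathrm{T}}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\CV}{\mathrm{CV}}
\renewcommand{\vec}{\mathrm{vec}}

\newtheorem{theorem}{Theorem}
\newtheorem{condition}{Condition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

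\title{A short proof of the optimality of model averaging in tensor regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tensor regression based on the CANDECOMP/PARAFAC (CP) decomposition needs a rank, which is rarely known. Bu, Liang, Zhang and Zou average the fits of several ranks with cross-validated weights, and show that the average is asymptotically optimal in Kullback--Leibler loss when every candidate is misspecified. We give a short, self-contained proof of this theorem by working with the square root of the loss. Two triangle inequalities and one variance calculation show that the root loss of the selected weights is within $O_p(1)$ of the best possible. Optimality follows whenever the minimal limiting loss diverges, at any rate. When some candidate is correct, the same bound gives their other two theorems in a few lines, with a root-$n$ rate for the weights of the underfitted models.
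\end{abstract}

\section{Introduction}\label{sec1}

Covariates such as images come as multidimensional arrays, or tensors, and a regression with one coefficient for each entry is usually too large to fit. The CP decomposition \citep{kolda2009} makes the problem manageable by restricting the rank of the coefficient tensor, and \citet{zhou2013} develop this approach for generalized linear models (GLMs). The fit, however, depends on the rank that is chosen.

Model averaging avoids the choice by combining the candidates. \citet{hansen2007}, \citet{wan2010} and \citet{hansen2012} construct asymptotically optimal weights for linear models, and \citet{zhang2016} do so for GLMs under Kullback--Leibler (KL) loss. \citet{bu2023} propose tensor regression model averaging (TRMA), which weights CP fits of different ranks by $J$-fold cross-validation. Their main result, Theorem 1, says that under misspecification the loss of TRMA, divided by the loss of the best weights, tends to one. Their Theorems 2 and 3 treat the case in which some candidate is correct.

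The established way to prove such an optimality theorem has two stages. A reduction taken from \citet{wan2010} first converts the claim into two uniform ratio bounds, one for the loss and one for the weight criterion. The numerators are then split into a cumulant term, a mean term and two noise terms, which are bounded one at a time. The shortest version that we know is in the appendix of \citet{zheng2017}, who follow \citet{zhang2016}, quote the reduction, and have no folds to handle. The resulting error is $O_p(n^{1/2})$, so the minimal loss must grow faster than $n^{1/2}$. With a correct candidate, this error gives only the rate $n^{-1/4}$ for the coefficients, and root-$n$ consistency needs a second argument. For general losses, \citet{yu2025} use stochastic equicontinuity and \citet{wan2025} use Rademacher complexity, again with a growth rate imposed on the minimal risk.

This article works with the square root of the loss. Up to constants, the root loss obeys the two triangle inequalities satisfied by the distance to the truth. One of them shows that estimating the candidates costs $O_p(1)$. The other, after a common factor is cancelled, shows that estimating the weights costs $O_p(1)$. No reduction to ratio bounds and no term-by-term expansion is needed, and one argument covers both misspecified and correct candidates. Our comparison is with the established argument just described, since the appendix of \citet{bu2023} was not available to us.

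The ingredients are classical. Comparing a criterion at two points and projecting the noise onto a subspace is the usual analysis of least squares. The closest result in our setting is that of \citet[Section 3.2]{rigollet2012}, who bounds the excess KL loss of an aggregate of \emph{nonrandom} candidates by a multiple of the dimension of their span. Bounding the gradient of a square root through second derivatives goes back to \citet{glaeser1963}. \citet{peng2023} use risk bounds to weaken the conditions for optimality of Mallows averaging. Our contribution is to combine these ideas on the square-root scale, where passing from the training fits to the full-sample fits takes one line. None of the results just cited is invoked in the proofs.

Section \ref{sec2} recalls the model and the estimator. Section \ref{sec3} states the conditions and the theorems, numbered as in the arXiv version of \citet{bu2023}, to which we refer for simulations. Section \ref{sec4} concludes, and the Appendix contains all proofs.

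\section{Model setup and estimation}\label{sec2}

\subsection{Notation and preliminaries}

All tensors belong to $\bbR^{p_1\times\cdots\times p_D}$, and $p=p_1\cdots p_D$. The vector $\vec(\B)$ lists the entries of $\B$, and $\|\cdot\|$ is the Euclidean norm. We write $\|\B\|=\|\vec(\B)\|$ and $\langle\B,\X\rangle=\vec(\B)\tp\vec(\X)$. A CP decomposition with $R$ terms is a sum of outer products $\B=\sum_{r=1}^R\bbeta_1^{(r)}\circ\cdots\circ\bbeta_D^{(r)}$, and $\bbeta_{\B}$ is the vector that stacks its factors $\bbeta_d^{(r)}$.

\subsection{The CP tensor regression model}

The observations $(y_i,\X_i)$, $i=1,\dots,n$, are independent. Given $\X_i$, the response has the exponential family density
\[
\exp\left\{\frac{y_i\theta_{0i}-b(\theta_{0i})}{\phi}+c(y_i,\phi)\right\},\qquad \theta_{0i}=\langle\B_0,\X_i\rangle,
\]
with mean $\mu_i=b'(\theta_{0i})$ and variance $\phi b''(\theta_{0i})$. Let $\btheta_0$ and $\bepsilon$ be the vectors with entries $\theta_{0i}$ and $y_i-\mu_i$. The KL loss of a vector $\btheta$ of natural parameters is
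\[
L(\btheta)=2\phi^{-1}\sum_{i=1}^n\{b(\theta_i)-b(\theta_{0i})-\mu_i(\theta_i-\theta_{0i})\}.
\]
If the covariates are random, moments are conditional on them, and conditions involving them are understood to hold almost surely.

\subsection{Model averaging estimation}

There are $S$ candidate ranks $r_1<\dots<r_S$. The sample is divided into $J\ge2$ folds of equal size, and $j(i)$ denotes the fold containing observation $i$. Let $\hB_{(s)}$ be the rank-$r_s$ fit to the full sample, and $\hB_{(s)}^{[-j]}$ the fit to the training sample that omits fold $j$. For $\w$ in $\calW=\{\w\in[0,1]^S:\sum_s w_s=1\}$, put
\[
\hB(\w)=\sum_{s=1}^S w_s\hB_{(s)},\qquad \hB^{[-j]}(\w)=\sum_{s=1}^S w_s\hB_{(s)}^{[-j]}.
\]
The fitted and cross-validated predictors $\htheta(\w),\ttheta(\w)\in\bbR^n$ have entries
\[
\widehat\theta_i(\w)=\langle\hB(\w),\X_i\rangle,\qquad \widetilde\theta_i(\w)=\langle\hB^{[-j(i)]}(\w),\X_i\rangle .
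\]
The loss of $\w$ is $\KL(\w)=L\{\htheta(\w)\}$. The TRMA estimator is $\hB(\hw)$, where $\hw$ is any minimizer over $\calW$ of
\begin{equation}\label{cv}
\begin{split}
\CV_J(\w)&=2\phi^{-1}\sum_{i=1}^n\big[b\{\widetilde\theta_i(\w)\}-y_i\widetilde\theta_i(\w)\big]\\
&=L\{\ttheta(\w)\}-2\phi^{-1}\bepsilon\tp\ttheta(\w)+\text{a term free of }\w .
\end{split}
\end{equation}

\section{Asymptotic theory}\label{sec3}

\subsection{Asymptotic optimality}

Limits are taken as $n\to\infty$, with $p$ and $S$ fixed and $J$ bounded. We list all the conditions of \citet{bu2023} so that the statements can be compared, although we need only some of them. All constants below are positive and free of $n$.

\begin{condition}\label{c1}
There are tensors $\B^*_{(1)},\dots,\B^*_{(S)}$ with $\|\bbeta_{\hB_{(s)}}-\bbeta_{\B^*_{(s)}}\|=O_p(n^{-1/2})$ for each $s$. These tensors and $\B_0$ are interior points of a compact set $\mathbb B$.
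\end{condition}

\begin{remark}\label{r1}
Condition \ref{c1} describes the fitting procedure, and we apply it to the training samples as well as to the full sample. For i.i.d.\ observations, the setting declared in Section 5 of \citet{bu2023}, this adds nothing, because a training sample is an i.i.d.\ sample of size at least $n/2$. For other designs we take it as part of the condition, as in Assumption 1 of \citet{yu2025}. Some such link is indispensable. If each $\X_i$ picks out one entry of a matrix and fold $j$ consists of all observations on row $j$, the training fits can be taken to vanish on the omitted row, and then $\CV_J$ is constant.

A tensor is a polynomial, and hence locally Lipschitz, function of its factors. Therefore
\begin{equation}\label{delta}
\delta:=\max_{s,j}\max\big\{\|\hB_{(s)}-\B^*_{(s)}\|,\ \|\hB^{[-j]}_{(s)}-\B^*_{(s)}\|\big\}=O_p(n^{-1/2}),
\end{equation}
and the event $E_n$ that all these fits lie in $\mathbb B$ has probability tending to one. The same is true if $\B_0$ and the $\B^*_{(s)}$ vary with $n$, provided that the condition holds uniformly: the vectors $\bbeta_{\B^*_{(s)}}$ stay bounded and the tensors stay away from the boundary of $\mathbb B$.
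\end{remark}

\begin{condition}\label{c2}
$\|\partial\langle\B,\X_i\rangle/\partial\bbeta_{\B}\|\le c_0$ for all $\B\in\mathbb B$ and all $i$.
\end{condition}

\begin{condition}\label{c3}
$\sum_{i=1}^n\mu_i^2\le c_1n$, and $\|\X_i\|\le c_2$ for all $i$.
\end{condition}

\begin{condition}\label{c4}
For large $n$, all eigenvalues of $n^{-1}\sum_{i=1}^n\vec(\X_i)\vec(\X_i)\tp$ lie in $[c_{\min},c_{\max}]$.
\end{condition}

\begin{condition}\label{c5}
$|b'(t)|\le c_3$ and $c_4\le b''(t)\le c_3$ whenever $t=\langle\B,\X_i\rangle$ for some $\B\in\mathbb B$ and some $i$.
\end{condition}

\begin{remark}\label{r2}
Let $I_i$ be the smallest interval containing $\{\langle\B,\X_i\rangle:\B\in\mathbb B\}$. We use Condition \ref{c5} in the form
\begin{equation}\label{curv}
0<m\le\phi^{-1}b''(t)\le M<\infty\qquad(t\in I_i,\ 1\le i\le n),
\end{equation}
with $m$ and $M$ free of $n$. When $\mathbb B$ is convex, or just connected, these are the bounds on $b''$ in the condition itself. Appendix \ref{a4} checks that \eqref{curv} also holds for a disconnected $\mathbb B$, so it is not an extra assumption.
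\end{remark}

Let $\B^*(\w)=\sum_s w_s\B^*_{(s)}$, let $\btheta^*(\w)$ have entries $\langle\B^*(\w),\X_i\rangle$, and define the minimal limiting loss $\xi_n=\inf_{\w\in\calW}L\{\btheta^*(\w)\}$.

\begin{condition}\label{c6}
$n\xi_n^{-2}\to0$.
\end{condition}

\begin{theorem}\label{thm1}
Under Conditions \ref{c1}, \ref{c3} and \ref{c5},
\begin{equation}\label{main}
\sqrt{\KL(\hw)}=\sqrt{\xi_n}+O_p(1)\quad\text{and}\quad \inf_{\w\in\calW}\sqrt{\KL(\w)}=\sqrt{\xi_n}+O_p(1).
\end{equation}
If moreover $\xi_n\to\infty$, and in particular if Conditions \ref{c1}--\ref{c6} hold, then
\begin{equation}\label{opt}
\frac{\KL(\hw)}{\inf_{\w\in\calW}\KL(\w)}\to1\quad\text{in probability.}
\end{equation}
\end{theorem}

Assertion \eqref{opt} under Conditions \ref{c1}--\ref{c6} is Theorem 1 of \citet{bu2023}. Here Conditions \ref{c2} and \ref{c4} are not used, and Condition \ref{c6} is weakened to divergence. The last change matters when the best limiting average approaches $\B_0$ as $n$ grows.

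\subsection{Consistency}

Candidate $s$ is correct when $\B^*_{(s)}=\B_0$. If there is such a candidate, then $\xi_n=0$, and \eqref{main} says that the loss of TRMA is bounded in probability.

\begin{theorem}\label{thm2}
If some candidate is correct and Conditions \ref{c1} and \ref{c3}--\ref{c5} hold, then $\|\hB(\hw)-\B_0\|=O_p(n^{-1/2})$.
\end{theorem}

This is Theorem 2 of \citet{bu2023}. Optimality and consistency thus come from the cases $\xi_n\to\infty$ and $\xi_n=0$ of one statement.

\subsection{Weights of underfitted models}

Suppose that candidates $1,\dots,s_0$ are underfitted and the others are correct, where $1\le s_0<S$. Let $\widehat w_\Delta=\sum_{s\le s_0}\widehat w_s$, and let $\Delta_j$ be the $s_0\times p$ matrix whose $s$th row is $\vec(\hB^{[-j]}_{(s)}-\hB^{[-j]}_{(s_0+1)})\tp$.

\begin{condition}\label{c7}
For large $n$, almost surely, all eigenvalues of every $\Delta_j\Delta_j\tp$ are at least $c_5$.
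\end{condition}

\begin{theorem}\label{thm3}
Under the assumptions of Theorem \ref{thm2} and Condition \ref{c7}, $\widehat w_\Delta=O_p(n^{-1/2})$.
\end{theorem}

This adds a rate to Theorem 3 of \citet{bu2023}, which asserts that $\widehat w_\Delta=o_p(1)$.

\section{Discussion}\label{sec4}

On the square-root scale, estimating the candidates and estimating the weights each cost $O_p(1)$, whatever the degree of misspecification. The three theorems on TRMA follow from this fact. The CP structure enters only through Remark \ref{r1}, so the proofs apply unchanged to Tucker, tensor train or other fits that satisfy \eqref{delta} and have limits interior to $\mathbb B$. The proofs also use neither the convexity of $\calW$ nor the uniqueness of the optimal weights.

Like the original theorems, ours assume the root-$n$ convergence of the candidates and keep the dimension and the number of folds bounded. Growing dimensions and leave-one-out cross-validation are not covered.

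\appendix
\section{Appendix: Proofs}

\subsection{Proof of Theorem \ref{thm1}}

Let $\rho=\sqrt L$ and $K=I_1\times\cdots\times I_n$. We work on the event $E_n$. There the box $K$ contains $\btheta_0$, $\btheta^*(\w)$, $\htheta(\w)$ and $\ttheta(\w)$ for every $\w\in\calW$.

\medskip\noindent\emph{Two triangle inequalities.}
Both $L$ and $\nabla L$ vanish at $\btheta_0$, and the Hessian of $L$ is diagonal with entries $2\phi^{-1}b''(\theta_i)$. Hence \eqref{curv} gives, for $\btheta\in K$,
\begin{equation}\label{quad}
\rho(\btheta)\ge\sqrt m\,\|\btheta-\btheta_0\|,\qquad \|\nabla L(\btheta)\|\le2M\|\btheta-\btheta_0\| .
\end{equation}
So the continuous function $\rho$ satisfies $\|\nabla\rho\|=\|\nabla L\|/(2\rho)\le M/\sqrt m$ on $K\setminus\{\btheta_0\}$. For $\bu,\bv\in K$ it follows that
\begin{equation}\label{tri}
|\rho(\bu)-\rho(\bv)|\le\frac{M}{\sqrt m}\|\bu-\bv\|,\qquad \|\bu-\bv\|\le\frac{\rho(\bu)+\rho(\bv)}{\sqrt m}.
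\end{equation}
The first inequality comes from integrating along the segment between $\bu$ and $\bv$, and the second from \eqref{quad} and $\|\bu-\bv\|\le\|\bu-\btheta_0\|+\|\bv-\btheta_0\|$.

\medskip\noindent\emph{The cost of estimating the candidates.}
Each entry of $\htheta(\w)$ and of $\ttheta(\w)$ is within $c_2\delta$ of the corresponding entry of $\btheta^*(\w)$. Put $\eta=c_2M\sqrt{n/m}\,\delta$, which is $O_p(1)$ by \eqref{delta}. The first inequality in \eqref{tri} gives, for all $\w\in\calW$,
\begin{equation}\label{cand}
|\rho\{\htheta(\w)\}-\rho\{\btheta^*(\w)\}|\le\eta,\qquad |\rho\{\ttheta(\w)\}-\rho\{\btheta^*(\w)\}|\le\eta .
\end{equation}

\medskip\noindent\emph{The cost of estimating the weights.}
As $\mathcal A_1,\dots,\mathcal A_J$ range over all tensors, the vectors $(\langle\mathcal A_{j(i)},\X_i\rangle)_{i\le n}$ form a subspace of dimension at most $Jp$ that contains every $\ttheta(\w)$. The orthogonal projection $\bP$ onto it does not depend on the responses, so
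\[
\mathbb E\|\bP\bepsilon\|^2=\sum_{i=1}^nP_{ii}\,\mathrm{var}(y_i)\le\phi c_3Jp .
\]
Thus $Z=2\|\bP\bepsilon\|/(\phi\sqrt m)$ is $O_p(1)$. Take any $\w\in\calW$, and put $\bu=\ttheta(\hw)$ and $\bv=\ttheta(\w)$. From $\CV_J(\hw)\le\CV_J(\w)$, \eqref{cv} and the second inequality in \eqref{tri},
\[
\rho(\bu)^2-\rho(\bv)^2\le2\phi^{-1}(\bP\bepsilon)\tp(\bu-\bv)\le Z\{\rho(\bu)+\rho(\bv)\}.
\]
Cancelling the factor $\rho(\bu)+\rho(\bv)$ yields
\begin{equation}\label{wts}
\rho\{\ttheta(\hw)\}\le\rho\{\ttheta(\w)\}+Z,
\end{equation}
which is also true when that factor is zero.

\medskip\noindent\emph{Conclusion.}
By \eqref{cand} and \eqref{wts},
\[
\sqrt{\xi_n}-\eta\le\inf_{\w\in\calW}\sqrt{\KL(\w)}\le\sqrt{\KL(\hw)}\le\rho\{\ttheta(\hw)\}+2\eta\le\sqrt{\xi_n}+3\eta+Z .
\]
Since $\Pr(E_n)\to1$, this proves \eqref{main}. If $\xi_n\to\infty$, dividing by $\sqrt{\xi_n}$ gives \eqref{opt}. \qed

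\subsection{Proof of Theorem \ref{thm2}}

Placing all weight on a correct candidate shows that $\xi_n=0$. On $E_n$ and for large $n$, Condition \ref{c4}, \eqref{quad} and \eqref{main} give
\[
mc_{\min}\,n\|\hB(\hw)-\B_0\|^2\le m\|\htheta(\hw)-\btheta_0\|^2\le\KL(\hw)=O_p(1),
\]
as required. \qed

\subsection{Proof of Theorem \ref{thm3}}

Let $\mathbf a=(\widehat w_1,\dots,\widehat w_{s_0})\tp$. Since $\B^*_{(s)}=\B_0$ for $s>s_0$, the vector $\Delta_1\tp\mathbf a$ is within $2\delta$ of
\[
\sum_{s\le s_0}\widehat w_s\,\vec(\B^*_{(s)}-\B_0)=\vec\{\B^*(\hw)-\B_0\},
\]
which in turn is within $\delta$ of $\vec\{\hB(\hw)-\B_0\}$. By the Cauchy--Schwarz inequality and Condition \ref{c7},
\[
\sqrt{c_5/s_0}\;\widehat w_\Delta\le\sqrt{c_5}\,\|\mathbf a\|\le\|\Delta_1\tp\mathbf a\|\le\|\hB(\hw)-\B_0\|+3\delta .
\]
The right side is $O_p(n^{-1/2})$ by Theorem \ref{thm2} and \eqref{delta}. \qed

\subsection{Disconnected parameter sets}\label{a4}

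This check of \eqref{curv} is needed only if $\mathbb B$ is disconnected. Let $T$ be the set of natural parameters $t$ that satisfy $|t|\le c_2\max_{\B\in\mathbb B}\|\B\|$ and the inequalities in Condition \ref{c5}. Its convex hull $I$ is a bounded interval, free of $n$, that contains every $I_i$. As $b'$ is monotone, $|b'|\le c_3$ on $I$, so $b$ is bounded on $I$.

Let $\nu$ be the base measure of the family, including the factor $e^{c(y,\phi)}$. A variance is half the mean squared difference of two independent copies, so
\[
g(t):=\log\{2\phi b''(t)\}+2\phi^{-1}b(t)=\log\iint(y-z)^2e^{t(y+z)/\phi}\,\nu(dy)\,\nu(dz).
\]
The integral is positive on $T$, hence for every $t$, and $g$ is convex by H\"older's inequality. Being bounded above on $T$, the function $g$ is bounded above on $I$. It is also bounded below on $I$, by a supporting line. Hence $\log b''$ is bounded on $I$, which gives \eqref{curv}. \qed

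\begin{thebibliography}{}

\bibitem[Bu et~al.(2023)]{bu2023}
Bu, Q., Liang, H., Zhang, X., and Zou, J. (2023).
\newblock Improving tensor regression by optimal model averaging.
\newblock arXiv:2311.13412. Journal version: {\em Journal of the American Statistical Association} (2025), 1115--1126, doi:10.1080/01621459.2024.2398164.

\bibitem[Glaeser(1963)]{glaeser1963}
Glaeser, G. (1963).
\newblock Racine carr\'ee d'une fonction diff\'erentiable.
\newblock {\em Annales de l'Institut Fourier}, 13(2):203--210.

\bibitem[Hansen(2007)]{hansen2007}
Hansen, B.~E. (2007).
\newblock Least squares model averaging.
\newblock {\em Econometrica}, 75(4):1175--1189.

\bibitem[Hansen and Racine(2012)]{hansen2012}
Hansen, B.~E. and Racine, J.~S. (2012).
\newblock Jackknife model averaging.
\newblock {\em Journal of Econometrics}, 167(1):38--46.

\bibitem[Kolda and Bader(2009)]{kolda2009}
Kolda, T.~G. and Bader, B.~W. (2009).
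\newblock Tensor decompositions and applications.
\newblock {\em SIAM Review}, 51(3):455--500.

\bibitem[Peng et~al.(2023)]{peng2023}
Peng, J., Li, Y., and Yang, Y. (2023).
\newblock On optimality of {Mallows} model averaging.
\newblock arXiv:2309.13239.

\bibitem[Rigollet(2012)]{rigollet2012}
Rigollet, P. (2012).
\newblock Kullback--Leibler aggregation and misspecified generalized linear models.
\newblock {\em The Annals of Statistics}, 40(2):639--665.

\bibitem[Wan et~al.(2010)]{wan2010}
Wan, A.~T.~K., Zhang, X., and Zou, G. (2010).
\newblock Least squares model averaging by {Mallows} criterion.
\newblock {\em Journal of Econometrics}, 156(2):277--283.

\bibitem[Wan et~al.(2025)]{wan2025}
Wan, Z., Fang, F., and Jiang, B. (2025).
\newblock High-dimensional model averaging via cross-validation.
\newblock arXiv:2506.08451.

\bibitem[Yu et~al.(2025)]{yu2025}
Yu, D., Zhang, X., and Liang, H. (2025).
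\newblock Unified optimal model averaging with a general loss function based on cross-validation.
\newblock {\em Journal of the American Statistical Association}, doi:10.1080/01621459.2025.2487215; arXiv:2412.09804.

\bibitem[Zhang et~al.(2016)]{zhang2016}
Zhang, X., Yu, D., Zou, G., and Liang, H. (2016).
\newblock Optimal model averaging estimation for generalized linear models and generalized linear mixed-effects models.
\newblock {\em Journal of the American Statistical Association}, 111(516):1775--1790.

\bibitem[Zheng and Liu(2017)]{zheng2017}
Zheng, M. and Liu, Q. (2017).
\newblock Model averaging for generalized linear model with covariates that are missing completely at random.
\newblock arXiv:1710.09170.

\bibitem[Zhou et~al.(2013)]{zhou2013}
Zhou, H., Li, L., and Zhu, H. (2013).
\newblock Tensor regression with applications in neuroimaging data analysis.
\newblock {\em Journal of the American Statistical Association}, 108(502):540--552.

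\end{thebibliography}

\end{document}
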